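# The Relationship Between Selective Classification, Near-Optimal Benchmarks and the Hollow Star Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier is pointwise-competitive if every label it outputs is the label given by a benchmark hypothesis, traditionally a true risk minimizer $f^*$. Gelbhart and El-Yaniv showed that a fast rejection rate is then equivalent to a poly-logarithmic disagreement coefficient. This excludes distribution-free guarantees even for linear classifiers in the plane. We ask what happens when the benchmark is a *near-optimal* member of the class, assigned to each distribution before any data are drawn.

Our main result is an equivalence, for every VC class closed under pointwise limits, between (i) finiteness of the hollow star number; (ii) a distribution-free rejection rate of $O(R(f^*))+\tilde O(1/m)$ against a benchmark of risk $\alpha R(f^*)+\tilde O(1/m)$, for every $\alpha>1$; and (iii) rejection mass at most $1/2$ against a benchmark of risk at most $1/4$, whenever $R(f^*)$ is small enough. Linear classifiers in $\mathbb R^D$ satisfy these conditions. For them we also determine the best coefficient of $R(f^*)$ in the rejection rate: it is $\exp(\Theta(\log (D+1)+D/\alpha))$ for all $\alpha\ge2$.

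**Keywords:** selective classification, reject option, pointwise-competitive, agnostic learning, disagreement coefficient, hollow star number

## 1. Introduction

In **pointwise-competitive selective classification** (PCS), a learner may abstain, but each prediction it does make must coincide with that of a risk minimizer $f^*$ from the hypothesis class $\mathcal F$ [7, 17]. The aim is to abstain rarely. Write $R^*=R(f^*)$. Gelbhart and El-Yaniv [10] proved that their ILESS strategy, trained on $m$ examples, rejects a mass of at most
$$\theta(R_0)\,R_0,\qquad R_0=O(R^*)+\tilde O(d/m),\tag{1}$$
where $d$ is the VC dimension and $\theta$ is Hanneke's **disagreement coefficient**. They also proved that no PCS learner has a fast rejection rate unless $\theta$ is poly-logarithmic. The worst-case value of $\theta(r)$ is the minimum of $1/r$ and the star number of $\mathcal F$ [11]. The star number is infinite for intervals and for linear classifiers in the plane, and for such classes a PCS learner can be forced to reject almost everything.

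The first footnote of [10] remarks that if no risk minimizer exists, one can let $f^*$ be a function whose risk is within a small factor of the infimum. We take this device as the starting point for a question. *If the designer of the learner may choose which near-optimal hypothesis serves as the benchmark, does the disagreement coefficient still govern the rejection rate?*

The benchmark $f_P\in\mathcal F$ may depend on the distribution $P$ and on the target accuracy, but not on the sample. Otherwise the empirical risk minimizer could serve as its own benchmark. With this restriction, all predictions still come from one good member of $\mathcal F$, and w.h.p. two independently trained classifiers contradict each other nowhere in the domain.

The first and main contribution of this paper is that the answer is governed by the **hollow star number** $k$ [3, 14]. If $k$ is finite, then for every $\alpha>1$ a committee of empirical risk minimizers achieves
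$$R(f_P)\le\alpha R^*+\tilde O(1/m),\qquad \text{rejection mass}\le C R^*+\tilde O(1/m)$$
on every distribution, where $C$ depends only on $\alpha$ and $\mathcal F$. If $k$ is infinite, some distributions with arbitrarily small $R^*$ force every learner to reject most of the domain. The hollow star number exceeds the star number by at most one and is often far smaller. It equals $D+2$ for linear classifiers in $\mathbb R^D$, and it is at most $d+1$ for intersection-closed and for maximum classes [3].

The second contribution concerns the best coefficient $C$, which we denote by $\kappa(\alpha)$. Table 1 summarizes the bounds. In particular, for linear classifiers the coefficient is polynomial in $D$ exactly when $\alpha=\Omega(D/\log D)$.

| Class | Factor $\alpha$ | Best coefficient $\kappa(\alpha)$ |
|---|---|---|
| any VC class | $\alpha>1$ | finite if and only if $k$ is finite |
| any VC class | $\alpha>k$ | between $k-1$ and $k$ |
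| a class with $d=2$, $k\le3$ | $\alpha=1$ | infinite |
| linear classifiers in $\mathbb R^D$ | $\alpha\ge2$ | $\exp(\Theta(\log(D+1)+D/\alpha))$ |

*Table 1: Main results.*

Abstaining on a split vote is an old idea. Freund, Mansour and Schapire [8] and Black, Leino and Fredrikson [2] showed that such a rule tends to agree with its population counterpart. Pointwise replicable learners [13, 18] obtain agreement between runs through shared randomness. These guarantees concern a fixed or random test point, and the reference predictor need not lie in $\mathcal F$. The predictors of Zhang and Chaudhuri [19] may contradict $f^*$ on a set of small mass. Our guarantee holds at all points simultaneously and refers to a member of $\mathcal F$.

The closest technical precursor is the projection operator of Bousquet, Hanneke, Moran and Zhivotovskiy [3], which finds a member of $\mathcal F$ agreeing with all near-unanimous votes. It was designed for the realizable case, and its analysis loses a factor of $k$ in the risk. Our main technical step reduces this factor to any $\alpha>1$. We also borrow the sampling of voters through the dual VC dimension from [16]. Fixed-point arguments were used for lower bounds on replicability in [5, 13].

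## 2. Definitions

Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$, and let $P$ be a distribution over examples $z=(x,y)\in\mathcal X\times\{\pm1\}$. The error set of $f$ is $E_f=\{(x,y):f(x)\ne y\}$. Its risk is $R(f)=P(E_f)$ and its empirical risk is $\hat R(f)$. An ERM is a minimizer of $\hat R$ in $\mathcal F$, chosen by a fixed rule.

Throughout, $\mathcal F$ is *closed* under pointwise limits, and is therefore compact in the product topology. Closing a class does not change its behavior on finite sets. For linear classifiers, it only adds ways of labeling the separating hyperplane. We make the customary measurability assumptions of VC theory, which hold automatically when $\mathcal X$ is countable.

We write $d^*$ for the VC dimension of the family of sets $\{h\in\mathcal F:z\in E_h\}$, indexed by $z$. Assouad's bound [1] gives $d^*<2^{d+2}$. For linear classifiers, $d^*=O(D)$.

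For $G\subseteq\mathcal F$, let $DIS(G)$ be the set of points on which two members of $G$ differ, and let $\Delta G$ be its mass. With $B(f,r)=\{h\in\mathcal F:\Pr(h(X)\neq f(X))\le r\}$, the disagreement coefficient is $\theta_f(r_0)=\sup_{r>r_0}\Delta B(f,r)/r$.

A set of examples is *realizable* if some $f\in\mathcal F$ is correct on all of it.

**Definition 2.1 (Hollow Star Number [3]).** A hollow star is an unrealizable set whose proper subsets are all realizable. The hollow star number $k$ is the supremum of the sizes of hollow stars.

We have $k\ge2$. By compactness, every unrealizable set contains a finite hollow star.

A selective classifier $(f,g)$ predicts $f(x)$ when $g(x)=1$ and abstains when $g(x)=0$. Its rejection mass is $1-\Phi=\Pr(g(X)=0)$. It is *competitive with* $h$ if $f(x)=h(x)$ for every $x\in\mathcal X$ with $g(x)=1$.

**Definition 2.2 (Scheme).** An $(\alpha,C,\epsilon,\delta)$-scheme consists of a sample size $m$, a possibly randomized selective learner, and a map $P\mapsto f_P\in\mathcal F$, such that for every $P$:

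1. $R(f_P)\le\alpha R^*+\epsilon$;
2. with probability at least $1-\delta$, the learner's output on $m$ examples from $P$ is competitive with $f_P$ and satisfies $1-\Phi\le CR^*+\epsilon$.

**Definition 2.3 (Rejection Coefficient and Fast Rate).** For $\alpha\ge1$, the rejection coefficient $\kappa(\alpha)$ is the infimum of the $C\ge0$ for which an $(\alpha,C,\epsilon,\delta)$-scheme exists for all $\epsilon,\delta\in(0,1]$. The class has a *fast rate at factor $\alpha$* if, for some constants $C$ and $A$, such schemes exist with
$$m\le A\,\frac{\ln(e/\epsilon)\ln(e/\delta)}{\epsilon}.\tag{2}$$

## 3. Convergence Bounds and Rounding

We use one uniform convergence bound, both for examples and for hypotheses.

**Lemma 1 ([15, 12]).** *There is an absolute constant $c\geq1$ with the following property. Let $\mathcal A$ be a family of sets of VC dimension at most $v$, let $Q$ be a probability measure, and let $r,\eta,\delta\in(0,1]$. Let $\hat Q$ be the empirical measure of at least*
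$$m_0(v,r,\eta,\delta)=\left\lceil c\,\frac{v\ln(e/r)+\ln(1/\delta)}{\eta^2r}\right\rceil$$
*independent draws from $Q$. Then with probability at least $1-\delta$, every $S\in\mathcal A$ satisfies $|\hat Q(S)-Q(S)|\le\eta\max\{Q(S),r\}$.*

Apply the lemma to the error sets. It shows that $R$ is a uniform limit of empirical risks, so $R$ is continuous on $\mathcal F$ and attains its minimum on every nonempty closed subset. Also, on the event of the lemma the ERM $\hat f$ satisfies $(1-\eta)R(\hat f)-\eta r\le(1+\eta)R^*+\eta r$. For $\eta\le1/3$ this gives
$$R(\hat f)\le(1+3\eta)R^*+r.\tag{3}$$

For a probability measure $\mu$ on $\mathcal F$, let $q_\mu(z)=\mu\{h:z\in E_h\}$ be the share of the vote against the example $z$. Then $\int q_\mu\,dP=\mathbb E_\mu R(h)$.

**Definition 3.1 (Roundable Class).** Let $\alpha\ge1$ and $0<\tau\le1/2$. The class $\mathcal F$ is *$(\alpha,\tau)$-roundable* if for all $P$ and $\mu$, some $f\in\mathcal F$ is correct on $\{z:q_\mu(z)<\tau\}$ and satisfies $R(f)\le\alpha\,\mathbb E_\mu R(h)$.

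The next lemma is the projection of [3], combined with Markov's inequality.

**Lemma 2.** *If $k<\infty$, then $\{z:q_\mu(z)<1/k\}$ is realizable for every $\mu$, and $\mathcal F$ is $(k,1/k)$-roundable.*

**Proof.** Take at most $k$ examples from the set. The hypotheses that err on at least one of them have $\mu$-measure less than one, so these examples are realizable. Hence the set contains no hollow star, and some $f$ realizes it. Then $R(f)\le P(q_\mu\ge1/k)\le k\,\mathbb E_\mu R(h)$. ∎

## 4. NUSS

Strategy 1 converts roundability into a scheme. It never computes the benchmark, and a prediction only requires evaluating the members of the committee.

> **Strategy 1: Near-Unanimous Selective Strategy (NUSS)**
>
> **Input:** a sample; $\epsilon,\delta\in(0,1]$; parameters $\alpha\geq1$, $\tau\in(0,1/2]$ and $\eta\in(0,1/6]$.
>
> 1. Set $r=\eta\tau\epsilon/\alpha$, $\;n=m_0(d,r,\eta,r)$ and $L=m_0(d^*+1,\tau,\eta,\delta)$.
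> 2. Divide the first $nL$ examples into $L$ blocks of size $n$. Let $h_i$ be the ERM of block $i$.
> 3. Let $\hat q(x,y)$ be the fraction of indices $i$ with $h_i(x)\ne y$.
> 4. At $x$, predict $y$ if $\hat q(x,y)<(1-\eta)\tau$. If neither label qualifies, abstain.

At most one label qualifies, because $\tau\le1/2$. If $\mathcal F$ is $(\alpha,\tau)$-roundable, the predictions are those of a member of $\mathcal F$, as one sees by rounding the uniform measure on the committee.

**Theorem 3.** *Let $\mathcal F$ be $(\alpha,\tau)$-roundable. There is a benchmark, independent of $\delta$, with which NUSS forms a*
$$\big((1+3\eta)\alpha,\ (1+12\eta)/\tau,\ \epsilon,\ \delta\big)\text{-scheme}.$$
*Its sample size satisfies (2), with $A$ polynomial in $d,d^*,\alpha,1/\tau$ and $1/\eta$. Consequently, for every $\alpha'>\alpha$, the class has a fast rate at factor $\alpha'$ and $\kappa(\alpha')\le1/\tau$.*

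**Proof.** Let $\mu$ be the law of the ERM of $n$ examples from $P$. Put $\nu_0=(1+3\eta)R^*+r$, and call $h$ *bad* if $R(h)>\nu_0$. By (3), the bad hypotheses have $\mu$-measure at most $r$, so $\mathbb E_\mu R(h)\le\nu_0+r$. Let $f_P$ be a hypothesis supplied by Definition 3.1 for $P$ and $\mu$. Then
$$R(f_P)\le(1+3\eta)\alpha R^*+2\alpha r\le(1+3\eta)\alpha R^*+\epsilon .$$

The hypotheses $h_1,\dots,h_L$ are independent draws from $\mu$. Apply Lemma 1 to the sets $\{h:z\in E_h\}$ together with the set of bad hypotheses. This family has VC dimension at most $d^*+1$. With probability at least $1-\delta$, both of the following hold:

- (a) every $z$ with $q_\mu(z)\ge\tau$ has $\hat q(z)\ge(1-\eta)\tau$;
- (b) the fraction of bad members is at most $r+\eta\tau\le2\eta\tau$.

If NUSS predicts $y$ at $x$, then $q_\mu(x,y)<\tau$ by (a), and so $f_P(x)=y$. This proves competitiveness.

If NUSS abstains at $x$, then for either label $y$, at least a $(1-3\eta)\tau$ fraction of the members err on $(x,y)$ and are not bad, by (b). Integrating over $P$,
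$$(1-3\eta)\tau\,(1-\Phi)\le\frac1L\sum_{i:\,h_i\text{ not bad}}R(h_i)\le\nu_0 .$$
Since $\eta\le1/6$, it follows that $1-\Phi\le(1+12\eta)R^*/\tau+2r/\tau$, and $2r/\tau\le\epsilon$. The bound on the sample size $nL$ follows from Step 1. The last assertion follows by taking $\eta$ small. ∎

## 5. From the Hollow Star Number to Selective Classification

Lemma 2 loses a factor of $k$ because it has no control over the examples on which the vote is contested. We regain control by conditioning $\mu$ on its behavior there. Conditioning can make new examples contested, so it must be repeated. We show that the process ends after a number of rounds that does not depend on $P$ or on how small the risk is.

**Lemma 4.** *Let $k<\infty$ and $0<\gamma\le1$. Then $\mathcal F$ is $(1+\gamma,\tau)$-roundable with $1/\tau\le(2k/\gamma)^{O(dk/\gamma^2)}$.*

**Proof.** Fix $P$ and $\mu$, and let $\nu=\mathbb E_\mu R(h)$. Our $\tau$ will be at most $1/k$, so Lemma 2 covers the case $\nu=0$. Assume $\nu>0$, and put
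$$\zeta=\frac{\gamma^2\nu}{16k},\qquad \xi=\frac{\gamma^2}{32k}.$$

A *cell* is a set $V\subseteq\mathcal F$ of positive $\mu$-measure that consists of all hypotheses correct on some finite set of examples. Let $\mu_V$ be $\mu$ conditioned on $V$, and write $q_V=q_{\mu_V}$. For a cell $V$ and a set $W$ of examples, define
$$\Psi(V,W)=\sup_{f\in V}P(E_f\cap W)+\Big(1+\frac\gamma2\Big)\,\mathbb E_{\mu_V}P(E_h\setminus W).$$
We start from $V=\mathcal F$ and $W=\emptyset$, where $\Psi=(1+\gamma/2)\nu$. Every round will decrease $\Psi$. Given the current pair, let
$$U=\{z\notin W:q_V(z)\ge1/k\},\qquad u=\int_Uq_V\,dP .$$
We stop if $P(U)\le\gamma\nu/2$.

Suppose that we do not stop. Since $u\le\Psi/(1+\gamma/2)\le\nu$ and $P(U)\le ku$,
$$P(U)\le k\nu\qquad\text{and}\qquad \frac\gamma2\,u\ge\frac{\gamma^2\nu}{4k}=4\zeta.\tag{4}$$
Apply Lemma 1 to $P(\cdot\mid U)$ with $r=1$, $\eta=\gamma^2/(32k^2)$ and $\delta=1/2$. It provides a sample $T$ of size $O(dk^4/\gamma^4)$ such that any $f,f'$ that agree on $T$ satisfy
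$$|P(E_f\cap U)-P(E_{f'}\cap U)|\le2\eta P(U)\le\zeta.\tag{5}$$
Divide $V$ according to the labelings of $T$, discarding parts of measure zero. By Sauer's lemma this yields at most $N=(2k/\gamma)^{O(d)}$ cells, where $N$ depends only on $d,k,\gamma$. By (5), each such cell $V'$ satisfies
$$\Psi(V',W\cup U)\le\sup_{f\in V}P(E_f\cap W)+\mathbb E_{\mu_{V'}}P(E_h\cap U)+\zeta+\Big(1+\frac\gamma2\Big)\mathbb E_{\mu_{V'}}P\big(E_h\setminus(W\cup U)\big).$$
Average this inequality with weights $\mu_V(V')$, and use $\mathbb E_{\mu_V}P(E_h\cap U)=u$ and (4):
$$\sum_{V'}\mu_V(V')\,\Psi(V',W\cup U)\le\Psi(V,W)-\frac\gamma2u+\zeta\le\Psi(V,W)-3\zeta .$$
The cells with $\mu_V(V')\ge\xi/N$ have total weight at least $1-\xi$. As $\Psi$ is nonnegative, one of them satisfies
$$\Psi(V',W\cup U)\le\frac{\Psi(V,W)-3\zeta}{1-\xi}\le\Psi(V,W)-2\zeta,$$
where the last step uses $\xi\Psi(V,W)\le2\xi\nu=\zeta$. We continue from this pair $(V',W\cup U)$.

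The process therefore stops within $16k/\gamma^2$ rounds. Setting $\tau=\frac1k(\xi/N)^{16k/\gamma^2}$, the final cell has $\mu(V)\ge k\tau$.

By Lemma 2, some $f\in\mathcal F$ is correct on $\{q_V<1/k\}$. Since $q_V\le q_\mu/\mu(V)$, this $f$ is correct on $\{q_\mu<\tau\}$. The examples that define $V$ have $q_V=0$, so $f\in V$. Finally, $E_f\subseteq W\cup U$, and hence
$$R(f)\le P(E_f\cap W)+P(U)\le\Psi(V,W)+\frac{\gamma\nu}2\le(1+\gamma)\nu.\qquad∎$$

**Theorem 5.** *If $k<\infty$, then $\mathcal F$ has a fast rate at every factor $\alpha>1$. Moreover, $\kappa(1+\gamma)\le(2k/\gamma)^{O(dk/\gamma^2)}$ for $0<\gamma\le1$, and $\kappa(\alpha)\le k$ for $\alpha>k$.*

**Proof.** For the first two claims, combine Theorem 3 with Lemma 4, applied with $\gamma/2$. For the last, combine Theorem 3 with Lemma 2. ∎

The footnote of [10] allows only multiplicative slack. The following corollary, proved in the appendix, treats that case with one benchmark for all sample sizes. In comparison with (1), the disagreement coefficient no longer multiplies $R^*$, and it disappears altogether once $m$ exceeds $\tilde O(1/R^*)$.

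**Corollary 6.** *Let $k<\infty$ and $1<\alpha\le2$. There are constants $A,C$, a learner, and a benchmark depending only on $P$ with $R(f_P)\le\alpha R^*$, for which the following holds. For any $P,m,\delta$, put $r=A\ln(em)\ln(e/\delta)/m$. With probability at least $1-\delta$, the output is competitive with $f_P$ and*
$$1-\Phi\le CR^*+28r\,\theta_{f^*}(28r)\cdot\mathbb 1\{R^*<4r\}.$$

## 6. From Selective Classification to the Hollow Star Number

Suppose that the benchmark is forced to err somewhere on a finite set of examples. An adversary can keep moving mass onto the examples where it errs, and the benchmark must keep changing to stay accurate. At an equilibrium of this pursuit, the learner cannot infer the benchmark's labels.

Fix examples $z_i=(x_i,y_i)$ for $i=1,\dots,N$, a distribution $Q$, and $M\in(0,1]$. For $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^N$, let $P_\lambda$ be the sum of $(1-M)Q$ and point masses $M\lambda_i$ at the $z_i$.

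**Lemma 7.** *Suppose that for every $\lambda\in\Lambda$, a learner with a fixed sample size is competitive with $f_\lambda$ under $P_\lambda$ with probability at least $1-\delta$. Suppose that each $f_\lambda$ errs on some $z_i$ and has $P_\lambda$-risk at most $\beta(\lambda)$, where $\beta$ is continuous. Then there are $\lambda$ and $j$ such that $M\lambda_j\le\beta(\lambda)$ and, under $P_\lambda$,*
$$\mathbb E(1-\Phi)\ge(1-2\delta)\,M(1-\lambda_j).$$

**Proof.** Triangulate $\Lambda$ with simplices of diameter at most $1/t$. At each vertex $\lambda'$, set $\varphi_i(\lambda')=\mathbb 1\{z_i\in E_{f_{\lambda'}}\}$, and extend $\varphi_i$ linearly on each simplex. Then $\sum_i\varphi_i\ge1$ everywhere.

Put $\psi_i=i\varphi_i$, and let $\Pi$ be the Euclidean projection onto $\Lambda$. By Brouwer's theorem, the map $\lambda\mapsto\Pi(\lambda+\psi(\lambda))$ has a fixed point $\lambda^t$. It satisfies $\langle\psi(\lambda^t),\lambda'-\lambda^t\rangle\le0$ for all $\lambda'\in\Lambda$. Thus $\psi_i(\lambda^t)=\max_l\psi_l(\lambda^t)>0$ for every $i$ in the support of $\lambda^t$.

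Let $j$ be the least index in that support. Then $\varphi_j(\lambda^t)>0$, and every other $i$ in the support has $\varphi_i(\lambda^t)=j\varphi_j(\lambda^t)/i\in(0,1)$. Consider a simplex containing $\lambda^t$. It has a vertex whose benchmark errs on $z_j$. For each other $i$ in the support, it has two vertices whose benchmarks give opposite labels to $x_i$.

Pass to a subsequence on which $j$ is constant and $\lambda^t\to\lambda$. A vertex $\lambda'$ whose benchmark errs on $z_j$ has $M\lambda'_j\le\beta(\lambda')$. In the limit, $M\lambda_j\le\beta(\lambda)$.

Now take $i\ne j$ with $\lambda_i>0$, and take either label $y$. The probability under $P_{\lambda'}$ that the learner predicts $y$ at $x_i$ is a polynomial in $\lambda'$. It is at most $\delta$ whenever $f_{\lambda'}(x_i)\neq y$, which occurs arbitrarily close to $\lambda$. So it is at most $\delta$ at $\lambda$, and the learner abstains at $x_i$ with probability at least $1-2\delta$. Summing with weights $M\lambda_i$ completes the proof. ∎

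The same proof applies if the learner also receives any fixed number of unlabeled examples. We can now prove the main result.

**Theorem 8.** *For a closed class of finite VC dimension, the following are equivalent.*

1. *The hollow star number $k$ is finite.*
2. *The class has a fast rate at every factor $\alpha>1$.*
3. *There are $\nu_0>0$, a sample size, a learner and a benchmark such that, whenever $R^*\le\nu_0$, we have $R(f_P)\le1/4$, and with probability at least $0.9$ the output is competitive with $f_P$ and has $1-\Phi\le1/2$.*

*In addition, $\kappa(\alpha)\ge k-1$ for every $\alpha\ge1$.*

**Proof.** Theorem 5 shows that 1 implies 2. To obtain 3 from 2, take $\alpha=2$, $\epsilon=1/8$, $\delta=0.1$, and $\nu_0$ small.

For the remaining claims, let $z_1,\dots,z_N$ be a hollow star and let $M=1$. Every hypothesis errs on some $z_i$, and for each $i$ some hypothesis errs on $z_i$ alone. Hence under $P_\lambda$ we have $R^*=\min_i\lambda_i\le1/N$.

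Suppose that 3 holds and $k=\infty$, and choose $N\ge1/\nu_0$. Lemma 7 with $\beta=1/4$ gives a distribution with $\mathbb E(1-\Phi)\ge0.8\cdot0.75=0.6$. But 3 gives $\mathbb E(1-\Phi)\le0.55$. Thus 3 implies 1.

Finally, consider an $(\alpha,C,\epsilon,\delta)$-scheme with $\delta<1/2$, and apply Lemma 7 with $\beta=\alpha R^*+\epsilon$. At the resulting $\lambda$,
$$CR^*+\epsilon+\delta\ge(1-2\delta)(1-\lambda_j)\ge(1-2\delta)\max\{(N-1)R^*,\ 1-\alpha R^*-\epsilon\}.$$
Let $\epsilon,\delta\to0$ along a sequence on which $R^*$ converges to some $\rho$. Then $C\rho\ge1-\alpha\rho$, so $\rho>0$. Also $C\rho\ge(N-1)\rho$, so $C\ge N-1$. ∎

Our other lower bounds use the following form of Lemma 7.

**Corollary 9.** *Let $\rho>0$ and $\rho'>\alpha\rho$. Suppose that $R^*\le\rho$ under every $P_\lambda$, and that every $f\in\mathcal F$ correct on all the $z_i$ has $(1-M)Q(E_f)\ge\rho'$. Then $\kappa(\alpha)\ge M/\rho-\alpha$.*

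**Proof.** In a scheme with $\epsilon<\rho'-\alpha\rho$ and $\delta<1/2$, each benchmark $f_{P_\lambda}$ errs on some $z_i$. Lemma 7 with $\beta=\alpha\rho+\epsilon$ gives $C\rho+\epsilon+\delta\ge(1-2\delta)(M-\alpha\rho-\epsilon)$. Let $\epsilon,\delta\to0$. ∎

A first consequence is a converse to Theorem 3. For every class, a small rejection coefficient forces roundability, so any scheme can be replaced by NUSS at a controlled cost in the parameters.

**Theorem 10.** *Let $\gamma>0$. If $\mathcal F$ is not $((1+\gamma)\alpha,\tau)$-roundable, then $\kappa(\alpha)\ge\dfrac{\gamma}{(1+\gamma)\tau}-\alpha$.*

**Proof.** Let $Q$ and $\mu$ witness the failure. By compactness, there are finitely many examples $z_i$ with $q_\mu(z_i)<\tau$, and a number $s>(1+\gamma)\alpha\,\mathbb E_\mu Q(E_h)$, such that every $f$ correct on all the $z_i$ has $Q(E_f)\ge s$. Choose $\nu>0$ with $\mathbb E_\mu Q(E_h)\le\nu$ and $(1+\gamma)\alpha\nu<s$. Define $M$ by $M\tau=\gamma(1-M)\nu$.

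Under any $P_\lambda$, the $\mu$-average risk is at most $(1-M)\nu+M\tau=(1+\gamma)(1-M)\nu$. Apply Corollary 9 with this value as $\rho$ and with $\rho'=(1-M)s$. ∎

The next example shows that Theorem 5 needs both kinds of slack.

**Example 1.** Let $\mathcal X$ consist of the natural numbers and their unordered pairs $ij$. Let the positive sets of $\mathcal F$ be $\emptyset$, the sets $\{i\}$, and the sets $\{i,j,ij\}$. The class is closed and intersection-closed with $d=2$, so $k\le3$.

For $N\ge6$, let $Q$ be uniform on the examples $(i,+1)$ with $i\le N$. Take as the $z$'s all examples $(ij,-1)$ with $i,j\le N$, and set $1-M=w=4/(N-1)$. A hypothesis correct on all the $z$'s is positive on at most one of $1,\dots,N$, so we may take $\rho'=w(1-1/N)$. The hypothesis associated with the lightest pair has risk at most $w(1-2/N)+\binom N2^{-1}=w(1-\frac3{2N})$, which we take as $\rho$. Corollary 9 gives $\kappa(1)\ge1/w-2$ for every $N$. Hence $\kappa(1)=\infty$.

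Now require $\epsilon=0$, with any $\alpha$, and argue as in [10, Section 5]. Under the uniform marginal on $\{1,\dots,N\}$ with noiseless labels, the benchmark must equal the target on the support. The targets $\emptyset$ and $\{i\}$ produce the same sample with probability at least $1-m/N$. Under the first target, the learner therefore rejects each $i$ with probability at least $1-2\delta-m/N$, although $R^*=0$.

## 7. Linear Classifiers

Let $\mathcal F$ be the closure of the class of linear classifiers in $\mathbb R^D$, for which $k=D+2$ [3]. Here we can improve Lemma 4 by estimating, in two ways, the probability that a small noisy sample happens to be separable. The upper estimate adapts the classical leave-one-out argument for convex programs [9, 4].

**Lemma 11.** *For every $\alpha>1$, the class $\mathcal F$ is $(\alpha,\tau)$-roundable with*
$$\frac1\tau=2(D+2)\Big(\frac{e\alpha}{\alpha-1}\Big)^{3(D+1)/(\alpha-1)}.$$

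**Proof.** Put $b=D+1$, $a=\alpha/(\alpha-1)$ and $u=3a\ln(ea)$, so that $k\tau=\frac12e^{-ub/\alpha}$. Suppose that the claim fails for $P$ and $\mu$. By Lemma 2, $\nu=\mathbb E_\mu R(h)$ is positive. By compactness, there is a finite set $Z\subseteq\{q_\mu<\tau\}$ such that every $f$ correct on $Z$ has $R(f)>\rho$, where $\rho=\alpha\nu$.

Let $T_n$ consist of the first $n$ terms of an i.i.d. sequence from $P$, and let $\pi_n$ be the probability that $Z\cup T_n$ is realizable. Let $\pi(t)=\sum_ne^{-t}\frac{t^n}{n!}\pi_n$ be the corresponding probability for a sample $T$ whose size is Poisson with mean $t$.

We first bound $\pi(t)$ from below. If $Z\cup T$ is unrealizable, it contains a hollow star. In that case every hypothesis correct on $T$ errs on one of at most $k$ particular members of $Z$, so these hypotheses have $\mu$-measure at most $k\tau$. By Jensen's inequality,
$$e^{-t\nu}\le\mathbb E_\mu e^{-tR(h)}=\mathbb E_T\,\mu\{h\text{ correct on }T\}\le\pi(t)+k\tau.\tag{6}$$

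We next bound $\pi(t)$ from above. A finite set of examples is realizable exactly when the constraints $y\langle v,(x,1)\rangle\ge1$ have a solution $v\in\mathbb R^b$. The solution of least norm is unique. By the optimality conditions and Carathéodory's theorem for cones, it is also the least-norm solution of some subsystem of at most $b$ constraints. So at most $b$ examples are *essential*, meaning that deleting one of them changes the solution.

When $Z\cup T_n$ is realizable, its least-norm classifier is correct on $Z$, and thus errs on the next example with probability at least $\rho$. If it errs, then either $Z\cup T_{n+1}$ is unrealizable or the new example is essential in it. By exchangeability,
$$\rho\pi_n\le\pi_n-\pi_{n+1}+\frac b{n+1}\pi_{n+1}.$$
Multiplying by $e^{-t}t^n/n!$ and summing gives $\pi'(t)\le(b/t-\rho)\pi(t)$. Integrate from $b/\rho$ to $t=ub/\rho$, using $\pi(b/\rho)\le1$. Since $t\nu=ub/\alpha$,
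$$\pi(t)\le e^{-b(u-1-\ln u)}=e^{-t\nu}\,e^{-b(u/a-1-\ln u)}.$$
Now
$$u/a-1-\ln u=2-\ln3+2\ln a-\ln(1+\ln a)\ge2-\ln3>\ln2 .$$
Thus $\pi(t)<\frac12e^{-t\nu}$. Since $k\tau=\frac12e^{-t\nu}$, this contradicts (6). ∎

**Theorem 12.** *For linear classifiers in $\mathbb R^D$ and every $\alpha>1$,*
$$\max\big\{D+1,\ 2^{\lfloor D/(8\alpha)\rfloor-2}\big\}\ \le\ \kappa(\alpha)\ \le\ 2(D+2)\Big(\frac{e\alpha}{\alpha-1}\Big)^{3(D+1)/(\alpha-1)}.$$
*In particular, $\ln\kappa(\alpha)=\Theta(\ln(D+1)+D/\alpha)$ for $\alpha\ge2$, with absolute constants.*

**Proof.** The upper bound follows from Theorem 3 and Lemma 11, because the expression is continuous in $\alpha$. Theorem 8 gives $\kappa(\alpha)\ge D+1$.

Let $\ell=\lfloor D/(8\alpha)\rfloor$. If $\ell=0$, nothing remains to be proved. If $\ell\ge1$ and $2^\ell<24\alpha$, then $2^{\ell-2}<6\alpha\le D$, and again we are done. Assume therefore that $2^\ell\ge24\alpha$, and set $1-M=w=8\alpha2^{-\ell}\le1/3$.

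Let $Q$ be uniform on the standard basis vectors $e_1,\dots,e_D$, labeled $+1$. For each $I\subseteq\{1,\dots,D\}$ of size $\lceil D/2\rceil$, let $z_I$ be the centroid of $\{e_i:i\in I\}$, labeled $-1$. The positive region of every $f\in\mathcal F$ is convex. So an $f$ that is correct on all the $z_I$ is positive on fewer than $D/2$ basis vectors, and we may take $\rho'=w/2$.

For a uniformly random $J\subseteq\{1,\dots,D\}$ of size $\ell$, let $h_J$ be positive exactly where $\sum_{i\in J}x_i<1/(2D)$. It errs on $\ell$ basis vectors. It errs on $z_I$ only if $I\cap J=\emptyset$, which has probability at most $2^{-\ell}$. Hence, under every $P_\lambda$,
$$R^*\le w\ell/D+2^{-\ell}\le2^{1-\ell}.$$
Take $\rho=2^{1-\ell}$, so that $\rho'=2\alpha\rho$. Corollary 9 yields
$$\kappa(\alpha)\ge(1-w)2^{\ell-1}-\alpha=2^{\ell-1}-5\alpha\ge2^{\ell-2}.\qquad∎$$

## 8. Concluding Remarks

We considered pointwise-competitiveness against a near-optimal hypothesis that is fixed before sampling. Under this relaxation, the hollow star number replaces the worst-case disagreement coefficient as the quantity that decides whether fast distribution-free rejection is possible. The accuracy of the benchmark has a price, which for linear classifiers is exponential in $D/\alpha$.

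The equivalence of [10] also involves active learning, and that part does not carry over. Linear classifiers in the plane have a fast rate in our sense, yet on some marginals they require $\Omega(1/\epsilon)$ label queries [6]. The reduction in [10] relies on all rounds agreeing with the same $f^*$, whereas the benchmark of Theorem 3 changes with $\epsilon$.

Several questions remain. For general classes, we do not know whether the exponent $dk$ in Lemma 4 can be reduced to $d+k$. The sample size of NUSS contains the dual VC dimension, which may be avoidable. Finally, Lemma 7 uses the fact that the benchmark is a deterministic function of $P$. A benchmark that also depends on a public random seed would call for a different characterization.

## Appendix

**Proof of Corollary 6.** Put $\gamma=(\alpha-1)/2\le1/2$. Theorem 3 and Lemma 4 provide $(1+\gamma,C_0,\epsilon,\delta)$-schemes that satisfy (2) with some constant $A_0$, and whose benchmarks $f_{P,\epsilon}$ do not depend on $\delta$. If $R^*>0$, let $\epsilon(P)$ be the largest integer power of two not exceeding $\gamma R^*$, and set $f_P=f_{P,\epsilon(P)}$. If $R^*=0$, set $f_P=f^*$. In both cases $R(f_P)\le\alpha R^*$.

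If $r>1$, it suffices to abstain on $DIS(\mathcal F)$. Assume $r\le1$. For large $A$, Lemma 1 shows that with probability at least $1-\delta/4$,
$$|\hat R(f)-R(f)|\le\tfrac12\max\{R(f),r\}\quad\text{for all }f\in\mathcal F.\tag{7}$$
The learner computes $\hat R^*=\min_f\hat R(f)$ and distinguishes two cases, which we analyze under (7).

Suppose that $\hat R^*<2r$. The learner abstains on $DIS(G)$, where $G=\{f:\hat R(f)\le12r\}$, and elsewhere predicts the common label of $G$. By (7), $R^*<4r$. Hence $R(f_P)\le8r$ and $f_P\in G$, so the output is competitive. Every member of $G$ has risk at most $24r$. Therefore $G\subseteq B(f^*,28r)$, and $1-\Phi\le28r\,\theta_{f^*}(28r)$.

Suppose that $\hat R^*\ge2r$. By (7), $R^*\ge r$ and $R^*/2\le\hat R^*\le3R^*/2$. Thus $\epsilon(P)$ is one of the at most three powers of two in $(\gamma\hat R^*/3,\,2\gamma\hat R^*]$. The learner runs the scheme for each of these values, with confidence parameter $\delta/8$, and predicts only where all runs predict the same label. Each value is at least $2\gamma r/3$, so $m$ examples suffice when $A$ is large.

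These values all lie in the nonrandom interval $(\gamma R^*/6,\,3\gamma R^*]$, which contains at most five powers of two. By a union bound over those that lie in $[2\gamma r/3,1]$, all the runs succeed except with probability $5\delta/8$. The output is then competitive with $f_P$, since one run uses $\epsilon(P)$. Each run rejects a mass of at most $(C_0+2)R^*$, and each of their benchmarks has risk at most $3R^*$. Wherever two runs predict opposite labels, one of these benchmarks errs. Hence $1-\Phi\le3(C_0+5)R^*$. The total failure probability is at most $\delta/4+5\delta/8<\delta$. ∎

## References

[1] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

[2] E. Black, K. Leino and M. Fredrikson. Selective ensembles for consistent predictions. *ICLR*, 2022.

[3] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

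[4] M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.

[5] Z. Chase, S. Moran and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

[6] S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

[7] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

[8] Y. Freund, Y. Mansour and R. Schapire. Generalization bounds for averaged classifiers. *Annals of Statistics*, 2004.

[9] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

[10] R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. arXiv:1703.06536, 2017.

[11] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

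[12] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 2011.

[13] M. Hopkins, R. Impagliazzo and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

[14] D. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.

[15] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.

[16] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

[17] Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. *JAIR*, 2015.

[18] G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.

[19] C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NIPS*, 2014.
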